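# A Short Proof of Stefanski's Optimal Bandwidth Theorem for Supersmooth Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stefanski (1990) found the exact asymptotic minimum of the mean integrated squared error of a deconvolving kernel density estimator and characterized the bandwidths that attain it. His assumptions are a symmetric supersmooth error, a kernel whose Fourier transform is compactly supported, unimodal and smooth on its support, and a Sobolev condition on the unknown density. We give a shorter, self-contained proof under the same assumptions. Indexing bandwidths by the ratio of variance to squared bias reduces the optimization to the inequality $1+z\ge 2\sqrt z$. We also obtain his almost sure uniform bound for all bounded bandwidth sequences, with no tail condition on the observations.

Key Words and Phrases: Bandwidth, deconvolution, mean integrated squared error, supersmooth error, uniform consistency.

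AMS subject classifications. Primary 62G07; secondary 62G20.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent copies of $X=U+Z$, where $U$ and $Z$ are independent with densities $g$ and $h$. The density $h$ is known, $g$ is to be estimated, and $f=g*h$ is the density of the data. Write $\varphi_g,\varphi_h,\varphi_f$ for the three characteristic functions and put $\hat\varphi_f(t)=n^{-1}\sum_j e^{itX_j}$. For a kernel with Fourier transform $\varphi_k$ and a bandwidth $\lambda>0$, the estimator of Stefanski and Carroll (1990) is

$$\hat g(x)=\frac1{2\pi}\int_{-1/\lambda}^{1/\lambda}e^{-itx}\,\hat\varphi_f(t)\,\frac{\varphi_k(\lambda t)}{\varphi_h(t)}\,dt. \tag{1.1}$$

When $\varphi_h$ decays exponentially, the best rates over classes of finite smoothness are logarithmic; see Carroll and Hall (1988) and Fan (1991). Butucea and Tsybakov (2004) treat smoother classes in which the bias still dominates. For the estimator (1.1), Stefanski (1990) expanded the mean integrated squared error and deduced his main theorem, Theorem 2.2 below, which identifies all asymptotically optimal bandwidths.

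This note reproves both the expansion and the main theorem. The shortest earlier route known to us is Stefanski's, with his integral estimate replaced by that of van Es and Uh (2005). We shorten both of its parts.

The main saving is in the optimization, for which Stefanski uses three lemmas on an eight-parameter family of functions. We index a bandwidth by the sample size $N$ at which its integrated variance equals its integrated squared bias. The normalized error is then asymptotic to

$$\left(\frac{\log n}{\log N}\right)^{w}\left(1+\frac Nn\right)$$

for a constant $w>0$. The theorem can be read off this product, and the three lemmas are not needed.

The other part is the variance integral. Stefanski evaluates it by L'Hôpital's rule, induction and a Taylor remainder. Van Es and Uh (2005, Lemma 5) use a change of variable and dominated convergence, and we borrow both. They apply these to the asymptotic form of $1/\varphi_h$ away from the origin, which leaves the low frequencies and the approximation error as separate remainders; see also van Es and Gugushvili (2008, equation (5)). Here one majorant covers the true integrand on its whole range, so neither remainder arises.

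The theorems are in Section 2 and carry the same numbers as in Stefanski (1990). Section 3 proves the only lemma.

## 2. Asymptotic Results

The two measures of error are $\mathrm{MISE}_n(\lambda)=E\int(\hat g-g)^2$ and $\Gamma_n(\lambda)=\sup_x|\hat g(x)-E\hat g(x)|$. Stefanski's conditions on the kernel and the error are in force from now on.

(A1) The function $\varphi_k$ is even, is nonincreasing on $[0,\infty)$, equals $1$ at $0$ and vanishes on $[1,\infty)$. On $[0,1]$ it has $\max(r,s)+1$ bounded derivatives, one-sided at the endpoints. Here $r$ and $s$ are the least positive integers with $\varphi_k^{(r)}(1)\ne0$ and $\varphi_k^{(s)}(0)\neq0$.

(A2) The function $\varphi_h$ is real and has no zeros, and $1/\varphi_h(t)\sim\alpha t^\beta\exp(\gamma t^\delta)$ as $t\to\infty$, for some $\alpha,\gamma,\delta>0$ and real $\beta$.

By continuity $\varphi_h>0$. Taylor's theorem gives

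$$\lim_{u\uparrow1}\frac{\varphi_k(u)}{(1-u)^r}=a:=\frac{|\varphi_k^{(r)}(1)|}{r!},\qquad \lim_{u\downarrow0}\frac{1-\varphi_k(u)}{u^s}=b:=\frac{|\varphi_k^{(s)}(0)|}{s!}. \tag{2.1}$$

Since $0\le\varphi_k\le1$, these quotients are bounded on $[0,1)$ and $(0,\infty)$ respectively. For $p=1,2$ put

$$I_p(\lambda)=\int_0^{1/\lambda}\{\varphi_k(\lambda t)/\varphi_h(t)\}^p\,dt .$$

### 2.1. Mean Integrated Squared Error

In this subsection we also assume Stefanski's smoothness condition

(A3) $\displaystyle\int t^{2s}|\varphi_g(t)|^2dt<\infty$.

It makes $\varphi_g$, and hence $g$, square integrable. The variable $\hat\varphi_f(t)$ has mean $\varphi_f(t)=\varphi_g(t)\varphi_h(t)$ and variance $\{1-|\varphi_f(t)|^2\}/n$. Plancherel's identity therefore gives

$$\mathrm{MISE}_n(\lambda)=B(\lambda)+V(\lambda)/n, \tag{2.2}$$

where

$$B(\lambda)=\frac1{2\pi}\int\{1-\varphi_k(\lambda t)\}^2|\varphi_g(t)|^2dt,\qquad V(\lambda)=\frac1{2\pi}\int\varphi_k^2(\lambda t)\{\varphi_h^{-2}(t)-|\varphi_g(t)|^2\}\,dt .$$

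By (A1), $1-\varphi_k(u)$ is positive and nondecreasing for $u>0$. Since $\varphi_g\ne0$ near the origin, $B$ is also positive and nondecreasing.

**THEOREM 2.1.** *Under (A1)–(A3),*

$$\mathrm{MISE}_n(\lambda)=\left\{A_rn^{-1}\lambda^{(2r+1)\delta-2\beta-1}\exp(2\gamma\lambda^{-\delta})+B_s\lambda^{2s}\right\}\{1+c_n(\lambda)\},$$

*with $\sup_n|c_n(\lambda)|\to0$ as $\lambda\to0$. The constants are*

$$A_r=\binom{2r}{r}\frac{\alpha^2\{\varphi_k^{(r)}(1)\}^2}{\pi(2\gamma\delta)^{2r+1}},\qquad B_s=\frac{\{\varphi_k^{(s)}(0)\}^2}{2\pi(s!)^2}\int t^{2s}|\varphi_g(t)|^2dt .$$

**COROLLARY 2.1.1.** *Under (A1)–(A3), positive bandwidths $\theta_n\to0$ with $\mathrm{MISE}_n(\theta_n)=O(1)$ satisfy $\liminf\theta_n^\delta\log n\ge2\gamma$.*

PROOF. We claim that, as $\lambda\to0$,

$$B(\lambda)\sim B_s\lambda^{2s},\qquad V(\lambda)\sim A_r\lambda^{(2r+1)\delta-2\beta-1}\exp(2\gamma\lambda^{-\delta}). \tag{2.3}$$

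By (2.1), $\lambda^{-2s}\{1-\varphi_k(\lambda t)\}^2$ tends to $b^2t^{2s}$ and is at most a constant times $t^{2s}$. Dominated convergence gives the first relation. Next, $V(\lambda)=I_2(\lambda)/\pi+O(1)$ because $\varphi_g$ is square integrable. Lemma 3.1 with $p=2$, together with (A2), gives the second relation.

The two approximations in (2.3) are positive. Hence $|c_n(\lambda)|$ is at most the larger of their relative errors, and neither error depends on $n$.

For the corollary, $V(\theta_n)=O(n)$ by (2.2), so $2\gamma\theta_n^{-\delta}\sim\log V(\theta_n)\le\log n+O(1)$. ////

For the main theorem, set

$$w=\frac{2s}\delta,\qquad \kappa=\frac{2\beta+2s+1}{\delta}-2r-1,\qquad M=B_s(2\gamma)^{w}.$$

**THEOREM 2.2.** *Assume (A1)–(A3). Every sequence of minimizers $\lambda_n$ of $\mathrm{MISE}_n$ satisfies*

(i) $\lambda_n^\delta\log n\to2\gamma$;

(ii) $(\log n)^{w}\,\mathrm{MISE}_n(\lambda_n)\to M$.

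*Moreover, let $\{\theta_n\}$ be any positive sequence and define $\tau_n$ by $\theta_n^\delta=2\gamma/\log(n\tau_n)$. Then $(\log n)^w\,\mathrm{MISE}_n(\theta_n)\to M$ if and only if*

$$\frac{\log\tau_n}{\log n}\to0\qquad\text{and}\qquad\tau_n(\log n)^\kappa\to0. \tag{2.4}$$

PROOF OF THEOREM 2.2. Put

$$Q_n=\frac{(\log n)^w\,\mathrm{MISE}_n(\theta_n)}M,\qquad N_n=\frac{V(\theta_n)}{B(\theta_n)},\qquad L_n=2\gamma\theta_n^{-\delta}=\log(n\tau_n).$$

If $Q_n$ is bounded, then $B(\theta_n)\to0$, and so $\theta_n\to0$. Condition (2.4) also forces $\theta_n\to0$. We may therefore assume that $\theta_n\to0$.

Now (2.3) reads $B(\theta_n)\sim ML_n^{-w}$ and $N_n\sim DL_n^\kappa e^{L_n}$, for a constant $D>0$. In particular $\log N_n\sim L_n\to\infty$, and (2.2) becomes

$$Q_n\sim\left(\frac{\log n}{\log N_n}\right)^w\left(1+\frac{N_n}n\right). \tag{2.5}$$

Suppose that $\limsup Q_n\le1$. The function $\sqrt y/(\log y)^w$ increases for large $y$. Thus for any large $n$ with $N_n\ge n$, the product in (2.5) is at least

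$$2\left(\frac{\log n}{\log N_n}\right)^w\sqrt{\frac{N_n}n}\ \ge\ 2 .$$

Hence $1<N_n<n$ for all large $n$. Both factors in (2.5) then exceed $1$, so both must tend to $1$. That is,

$$\log N_n\sim\log n\qquad\text{and}\qquad N_n/n\to0. \tag{2.6}$$

Conversely, (2.6) and (2.5) give $Q_n\to1$. So the three statements $\limsup Q_n\le1$, $Q_n\to1$ and (2.6) are equivalent.

The first half of (2.6) says that $L_n\sim\log n$, which is the first half of (2.4). When it holds, $N_n/n\sim D\tau_n(\log n)^\kappa$, so the second halves agree too. This proves the characterization.

Finally, $\tau_n=(\log n)^{-\kappa-1}$ defines a bandwidth for all large $n$ and satisfies (2.4). A minimizer does at least as well as this bandwidth, so $\theta_n=\lambda_n$ has $\limsup Q_n\le1$. It follows that $L_n\sim\log n$ and $Q_n\to1$, which are (i) and (ii). ////

Remarks: 1) The number $N_n/n$ is the ratio of integrated variance to integrated squared bias. By (2.6), a sequence $\theta_n\to0$ is asymptotically optimal exactly when this ratio tends to zero, but more slowly than every negative power of $n$.

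2) The only information about the variance used to reach (2.6) is $\log V(\lambda)\sim2\gamma\lambda^{-\delta}$. The values of $\beta$ and $r$ matter only when (2.6) is rewritten as (2.4).

3) The use of (2.2) and the comparison of $\lambda_n$ with an explicit sequence are retained from Stefanski's proof. Formula (2.5) and the argument after it take the place of his Lemmas 3.2–3.4.

### 2.2. Strong Uniform Consistency

Stefanski bounds $\Gamma_n$ through a theorem of Csörgő (1985) on the supremum of $|\hat\varphi_f-\varphi_f|$. For this he assumes that the tails of $X$ decay at least polynomially, and that the bandwidths are nonincreasing and at least of order $n^{-A}$ for some $A>0$. As in Parzen (1962), we work with an integral of $|\hat\varphi_f-\varphi_f|$ instead. An estimate at each fixed frequency is then enough.

**THEOREM 2.3.** *Assume (A1) and (A2). Let $\{\lambda_n\}$ be a bounded sequence of positive constants and put*

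$$R_n=(n/\log n)^{1/2}\lambda_n^{\beta+1-(r+1)\delta}\exp(-\gamma\lambda_n^{-\delta}).$$

*There is a finite constant $C$ such that $\limsup R_n\Gamma_n(\lambda_n)\le C$ almost surely. In particular, $\Gamma_n(\lambda_n)\to0$ almost surely whenever $R_n\to\infty$.*

PROOF OF THEOREM 2.3. Let $\mu_n$ be the probability measure on $[0,1/\lambda_n]$ with density proportional to $\varphi_k(\lambda_nt)/\varphi_h(t)$. Put

$$\Delta_n(t)=|\hat\varphi_f(t)-\varphi_f(t)|,\qquad \epsilon_n=3(n^{-1}\log n)^{1/2},\qquad Y_n=\mu_n\{t:\Delta_n(t)>\epsilon_n\}.$$

Since $\Delta_n$ is even and at most $2$, (1.1) gives

$$\pi\Gamma_n(\lambda_n)\le I_1(\lambda_n)\int\Delta_n\,d\mu_n\le I_1(\lambda_n)(\epsilon_n+2Y_n).$$

By the inequality of Hoeffding (1963), the average of $n$ independent variables with values in $[-1,1]$ differs from its mean by more than $\epsilon$ with probability at most $2e^{-n\epsilon^2/2}$. Applied to real and imaginary parts with $\epsilon=\epsilon_n/\sqrt2$, it gives $\Pr\{\Delta_n(t)>\epsilon_n\}\le4n^{-9/4}$ for every $t$. Tonelli's theorem now shows that $E\sum_n nY_n<\infty$, so $nY_n\to0$ almost surely.

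With $K_1$ as in Lemma 3.1, it follows that almost surely

$$\pi R_n\Gamma_n(\lambda_n)\le\{3+o(1)\}\,K_1(\lambda_n)\,\frac{\lambda_n^\beta\exp(-\gamma\lambda_n^{-\delta})}{\varphi_h(1/\lambda_n)} .$$

The lemma says that $K_1$ is bounded. The last factor is continuous in the bandwidth and tends to $\alpha$ at zero, so it is bounded along $\{\lambda_n\}$. ////

## 3. A Technical Lemma

It remains to evaluate $I_p$. The change of variable below is that of van Es and Uh (2005). Inequality (3.2) allows it to be used on the entire range of integration.

**LEMMA 3.1.** *Assume (A1) and (A2), and let $p\in\{1,2\}$. The function*

$$K_p(\lambda)=\lambda^{1-(pr+1)\delta}\,\varphi_h^p(1/\lambda)\,I_p(\lambda)$$

*is bounded on $(0,\infty)$ and tends to $a^p(pr)!/(p\gamma\delta)^{pr+1}$ as $\lambda\to0$.*

PROOF. Substituting $\lambda t=u=1-\lambda^\delta v$ gives

$$K_p(\lambda)=\int_0^{\lambda^{-\delta}}\left\{\frac{\varphi_k(u)}{(1-u)^r}\cdot\frac{\varphi_h(1/\lambda)}{\varphi_h(u/\lambda)}\right\}^pv^{pr}\,dv. \tag{3.1}$$

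Fix $v>0$ and let $\lambda\to0$, so that $u\to1$. By (2.1), the first quotient in (3.1) is uniformly bounded and tends to $a$. By (A2), the second is asymptotic to $u^\beta\exp\{-\gamma v(1-u^\delta)/(1-u)\}$, which tends to $e^{-\gamma\delta v}$.

To find a majorant, consider $m(t)=\exp(-\gamma t^\delta/2)/\varphi_h(t)$. This function is positive and continuous on $[0,\infty)$, and it is asymptotic to the eventually increasing function $\alpha t^\beta\exp(\gamma t^\delta/2)$. So on $[0,\infty)$ it lies between two positive multiples of a nondecreasing function. Hence $m(u/\lambda)\le Cm(1/\lambda)$, with one constant $C$ for all $u\in[0,1]$ and $\lambda>0$. Therefore

$$\frac{\varphi_h(1/\lambda)}{\varphi_h(u/\lambda)}\le C\exp\left\{-\frac\gamma2\lambda^{-\delta}(1-u^\delta)\right\}\le C\exp\left\{-\frac\gamma2\min(1,\delta)\,v\right\}. \tag{3.2}$$

The last step uses $1-u^\delta\ge\min(1,\delta)(1-u)$, which follows from $u^\delta\le u$ when $\delta\ge1$ and from concavity when $\delta<1$.

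The integrand in (3.1) thus has a majorant that is integrable on $(0,\infty)$ and free of $\lambda$. So $K_p$ is bounded, and dominated convergence gives

$$K_p(\lambda)\to a^p\int_0^\infty v^{pr}e^{-p\gamma\delta v}\,dv=\frac{a^p\,(pr)!}{(p\gamma\delta)^{pr+1}}. \qquad ////$$

## REFERENCES

Butucea, C. and Tsybakov, A. B. (2004). Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471.

Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Am. Statist. Assoc.*, **83**, 1184–1186.

Csörgő, S. (1985). Rates of uniform convergence for the empirical characteristic function. *Acta Sci. Math.*, **48**, 97–102.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, **19**, 1257–1272.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Am. Statist. Assoc.*, **58**, 13–30.

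Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.*, **33**, 1065–1076.

Stefanski, L. A. (1990). Rates of convergence of some estimators in a class of deconvolution problems. *Statist. Probab. Lett.*, **9**, 229–235.

Stefanski, L. A. and Carroll, R. J. (1990). Deconvoluting kernel density estimators. *Statistics*, **21**, 169–184.

van Es, A. J. and Uh, H.-W. (2005). Asymptotic normality of kernel type deconvolution estimators. *Scand. J. Statist.*, **32**, 467–483. (Lemma 5 is Lemma 2.9 in arXiv:math/0112032.)

van Es, B. and Gugushvili, S. (2008). Weak convergence of the supremum distance for supersmooth kernel deconvolution. arXiv:0802.2186.
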